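\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bheading}[1]{\medskip\noindent\textbf{#1}}

\title{One Direction Suffices: A Short Convergence Proof for\\
Query-based Attacks on Randomized Purification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized purification protects a classifier by passing each query through a
randomly chosen preprocessor. The main theorem of the PuriDefense paper (Guo et
al., 2024) bounds the convergence rate of a gradient-estimation attack on such a
system. Its proof uses three lemmas and discards terms on the ground that the
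dimension is high. We give a self-contained proof in four short steps, with no
auxiliary lemma and no approximation. It yields the same step size and the same
bound, constants included, in every dimension $d\ge3$. The saving comes from
estimating the smoothed loss only along the step actually taken. We state
explicitly the conditions on which the original proof relies, and show that the
inequality is false without them. A separate argument, not needed for the main
proof, covers $d=2$. For $d=1$ the stated constant is false.
\end{abstract}

\section{Introduction}

A classifier offered as an online service can be attacked through its answers
alone. By comparing the scores of nearby inputs, an attacker estimates the
gradient of a loss and follows it towards a misclassified image \citep{ilyas}.
One inexpensive response is to randomize the answers. \citet{qin} add noise to
each query, and PuriDefense \citep{guo} draws at random from a pool of
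purification models.

Theorem~1 of \citet{guo} describes how the attacker's convergence guarantee
depends on the diversity of the pool. Its proof imports a smoothness lemma and a
Gaussian moment lemma from \citet{ns}, splits the gradient estimator into three
parts, and expands its square. It then replaces $(d+3)^{3/2}$ and $(d+4)^2$ by
$d^{3/2}$ and $d^2$, because the input dimension $d$ is high. This replacement
decreases an upper bound, so the argument does not reach the stated constant in
any fixed dimension.

In this paper, we bound the Taylor remainder of the smoothed loss directly. The
remainder involves only one component of a Gaussian vector, so its bound is
smaller by a factor $\sqrt d$. With this much room, the triangle inequality is
enough for the estimator.

The paper makes three contributions:
\begin{itemize}
\item We prove the convergence theorem from first principles, with its exact
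constants, for all $d\ge3$. The whole proof is Appendix~\ref{app:main}.
\item We identify the conditions that the original argument uses, and give a
counterexample to each more literal reading of the statement.
\item We settle the two remaining dimensions: the bound holds for $d=2$ and
fails for $d=1$.
\end{itemize}

\section{Related Work}

\bheading{Gaussian Random Search.}
The closest earlier proof is that of \citet[Section~7]{ns}, which treats a single
Lipschitz function and which \citet{guo} adapt to a pool. We keep its plan:
regard the method as stochastic gradient descent on a smoothed function, and sum
the expected decreases. This plan also underlies \citet{gl}. Extensions cover
inexact function values \citep{shibaev}, polynomially growing Lipschitz moduli
\citep{lei}, and other estimators \citep{wang}. Each first develops a series of
smoothing and moment estimates.

\bheading{Curvature of Smoothed Functions.}
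For the Gaussian smoothing of an $L$-Lipschitz function at scale $\mu$,
\citet{ns} use the gradient Lipschitz constant $\sqrt d\,L/\mu$. The
dimension-free constant $L/\mu$ is known from \citet{dbw}. Our second step is a
direct derivation of the corresponding remainder bound, and we do not claim that
constant as new. The supplementary argument for $d=2$ uses Gaussian integration
by parts \citep{stein}. The idea that sums of Hessian eigenvalues govern
zeroth-order methods appears, for smooth objectives, in \citet{yue} and
\citet{trace}.

\bheading{Randomized Defenses.}
\citet{qin} prove a convergence bound and a sign-error bound for additive input
noise. The two theorems of \citet{guo} are their counterparts for a pool of
purifiers. We know of no other proof of the pool version.

\section{Preliminaries}

\subsection{Threat Model}
The attacker wants to decrease a loss $f:\R^d\to\R$, starting from an image
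$x_0$. The defender holds purifiers $m_0,\dots,m_K:\R^d\to\R^d$. It answers a
query $x$ with $F_k(x)=f(m_k(x))$, where $k$ is uniform on $\{0,\dots,K\}$ and is
drawn afresh each time. All vector norms are Euclidean.

\subsection{Query-based Attacks}
Given $\mu>0$, the attacker draws $u\sim\mathcal N(0,I_d)$ and spends two queries
on the estimator
\begin{equation}\label{eq:G}
G(x)=\frac{F_{k_1}(x+\mu u)-F_{k_2}(x)}{\mu}\,u ,
\end{equation}
where $u,k_1,k_2$ are independent. The iterates are
\begin{equation}\label{eq:update}
x_{t+1}=x_t-\eta G_t ,
\end{equation}
where $G_t$ is $G(x_t)$ computed with fresh randomness. This is the recursion
that the proof of \citet{guo} analyzes. We return to its projected variant after
Theorem~\ref{thm:main}.

\subsection{The Smoothed Loss}
Throughout, $w$ is a standard Gaussian vector independent of everything else.
Put
\[
\bar F=\frac1{K+1}\sum_{k=0}^K F_k,\qquad \Phi(x)=\E\,\bar F(x+\mu w).
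\]
The function $\Phi$ is the $F_{\mu,K}$ of \citet{guo}, namely the function whose
gradient \eqref{eq:G} estimates without bias.

\section{Convergence under Randomized Purification}

\subsection{Our Motivation}
The gradient of $\Phi$ is an average of values of $\bar F$ weighted by $w/\mu$.
If one bounds its variation by taking norms inside this average, one pays
$\E\|w\|\approx\sqrt d$. But a step $v$ only sees the gradient paired with $v$,
and there the price is $\E|\ip wv|\le\|v\|$. After this observation, the theorem
reduces to the inequality $d+2\le d^{3/2}$.

\subsection{Theoretical Analysis for Gradient-based Attacks}

\bheading{Assumptions.}
Let $L_0(f),L_0(m_0),R,\epsilon>0$ and $\nu\ge0$, and write $L=L_0(f)L_0(m_0)$.
No differentiability is assumed.

\begin{assumption}\label{a:f}
The loss $f$ is $L_0(f)$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a:m}
Every purifier is $L_0(m_0)$-Lipschitz, and $\|m_i(x)-m_j(x)\|\le\nu$ for all
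$i,j,x$.
\end{assumption}
\begin{assumption}\label{a:R}
Over the run $x_0,\dots,x_{Q+1}$, we have $\Phi(x_0)-\E\Phi(x_{Q+1})\le LR$.
\end{assumption}

Assumption~\ref{a:R} is the role of the radius $R$. The original proof uses it in
the stronger form that the initial optimality gap is at most $LR$. Since $\Phi$
is $L$-Lipschitz, it holds if $\Phi$ has a global minimizer within distance $R$
of $x_0$, and also if $\E\|x_{Q+1}-x_0\|\le R$.

\bheading{Notations.}
As in \citet{guo}, set
\[
\hat\mu=\frac{\epsilon}{\sqrt d\,L},\qquad
\gamma=\gamma(m_0,\nu)
=\frac{4\nu^2}{\mu^2}+\frac{4\nu}{\mu}L_0(m_0)\sqrt d+L_0(m_0)^2d .
\]

The following is their main theorem, with ``high dimension'' made precise. It is
proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $Q\ge0$, and let $\mu=\hat\mu$ or, more generally,
$\mu\ge\hat\mu$. Run \eqref{eq:update} with
\[
\eta=\sqrt{\frac{2R\epsilon}{(Q+1)L_0(f)^3d^2}}\cdot
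\sqrt{\frac1{L_0(m_0)\gamma}} .
\]
Under Assumptions~\ref{a:f}--\ref{a:R},
\begin{equation}\label{eq:main}
\frac1{Q+1}\sum_{t=0}^Q\E\|\nabla\Phi(x_t)\|^2\le
B:=\sqrt{\frac{2L_0(f)^5Rd^2}{(Q+1)\epsilon}}\cdot\sqrt{\gamma L_0(m_0)^3}.
\end{equation}
In particular, the left side is at most $\delta>0$ once the number of two-query
iterations satisfies
\begin{equation}\label{eq:count}
Q+1\ge\frac{2L_0(f)^5Rd^2}{\epsilon\delta^2}\,\gamma L_0(m_0)^3 .
\end{equation}
\end{theorem}

\bheading{Relation to the Printed Statement.}
In five places the text of \citet{guo} differs from what their proof uses, and we
follow the proof. In each case the other reading makes \eqref{eq:main} false, as
Appendix~\ref{app:examples} shows.
\begin{enumerate}
\item[(a)] Their description of attacks includes a projection. Their proof uses
\eqref{eq:update} and the bound on the optimality gap.
\item[(b)] They write the summands of $F_{\mu,K}$ as $f_\mu\circ m_k$, where the
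subscript denotes Gaussian smoothing. The unbiasedness they use requires
$(f\circ m_k)_\mu$.
\item[(c)] Their statement mentions only $L_0(m_0)$. Their proof applies this
constant to every purifier.
\item[(d)] They write $\mu\le\hat\mu$ and then bound $1/\mu$ by $1/\hat\mu$,
which forces equality.
\item[(e)] They define $L_0(m_0)$ pixel by pixel, but use it as a Euclidean
Lipschitz constant.
\end{enumerate}

\bheading{Projected Attacks.}
Suppose each iterate is projected onto the ball of radius $R$ about $x_0$. Then
Assumption~\ref{a:R} is automatic, and our proof gives \eqref{eq:main} with
summand $\E\ip{\nabla\Phi(x_t)}{(x_t-x_{t+1})/\eta}$. Without projection, this
summand equals $\E\|\nabla\Phi(x_t)\|^2$.

\bheading{One Purifier versus a Pool.}
For $\nu=0$, the threshold \eqref{eq:count} is $2L^5Rd^3/(\epsilon\delta^2)$, the
rate of \citet{ns} for $f\circ m_0$. Diversity multiplies it by
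$\bigl(1+2\nu/(\mu\sqrt d\,L_0(m_0))\bigr)^2$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Research implications.}
\citet{guo} call the order of \eqref{eq:count} a lower bound on the number of
queries. It is the threshold above which \eqref{eq:main} guarantees accuracy
$\delta$. Neither their argument nor ours shows that an attacker needs that many
queries.}}
\end{center}

\subsection{Theoretical Analysis for Gradient-free Attacks}
For completeness we include the second theorem of \citet{guo}. Fix $x$ and $u$.
As in their proof, let $H=F_0(x+\mu u)-F_0(x)$ and
$H_K=F_{k_1}(x+\mu u)-F_{k_2}(x)$.

\begin{theorem}\label{thm:sign}
Under Assumptions~\ref{a:f} and~\ref{a:m}, if $H\ne0$, then
$\;\mathbb P(\operatorname{sign}H_K\ne\operatorname{sign}H)\le 2\nu L_0(f)/|H|$.
\end{theorem}

The proof, in Appendix~\ref{app:sign}, needs no probabilistic inequality.

\section{Evaluation}

\bheading{What Is Removed.}
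Table~\ref{tab:compare} compares the two proofs of Theorem~\ref{thm:main}. The
summation over iterations is the same, and the simplification lies in the
estimates that feed it. Ours use differentiation under the integral, the
fundamental theorem of calculus, the triangle inequality in $L^2$, and the second
and fourth moments of a normal variable. Taking $K=0$ also gives the nonsmooth
rate of \citet{ns} without their smoothness and moment lemmas.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & \citet{guo} & Appendix~\ref{app:main}\\
\midrule
Auxiliary lemmas & three, of which two are imported & none\\
Taylor remainder & smoothness lemma, then descent lemma & one identity\\
Estimator & three-part split, expanded square & triangle inequality\\
Moments of $\|u\|$ & general bound, used at orders $2,3,4$ & exact values at orders $2,4$\\
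Stated constant & after dropping terms for large $d$ & exact for all $d\ge3$\\
\bottomrule
\end{tabular}
\end{table}

\bheading{Influence of the Dimension.}
The range $d\ge3$ contains the high-dimensional regime of the original proof.
Appendix~\ref{app:plane} extends Theorem~\ref{thm:main} to $d=2$ by a less
elementary argument. With a different step size, that argument also lowers the
threshold \eqref{eq:count} by a factor of order $d$. For $d=1$, our main proof
gives the bound $2B$, and Appendix~\ref{app:examples}(e) shows that $B$ itself
fails.

\section{Conclusion}
The convergence theorem for PuriDefense follows from one formula for the smoothed
gradient, used once for the mean of the estimator and once for the Taylor
remainder. Working along the step removes the auxiliary lemmas and the
high-dimensional approximation, and it establishes the stated constants.

\section*{Impact Statement}
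This work concerns the proof of an existing guarantee and introduces no attack.
That guarantee should not be used as a robustness certificate for a deployed
system.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.06907(2026)]{trace}
arXiv:2612.06907. Revisiting the dimension dependence of zeroth-order
optimization under Hessian trace-norm conditions. Preprint, 2026.

\bibitem[Duchi et~al.(2012)]{dbw}
Duchi, J.~C., Bartlett, P.~L., and Wainwright, M.~J. Randomized smoothing for
stochastic optimization. \emph{SIAM J. Optim.}, 22(2):674--701, 2012.

\bibitem[Ghadimi and Lan(2013)]{gl}
Ghadimi, S. and Lan, G. Stochastic first- and zeroth-order methods for nonconvex
stochastic programming. \emph{SIAM J. Optim.}, 23(4):2341--2368, 2013.

\bibitem[Guo et~al.(2024)]{guo}
Guo, P., Li, X., Yang, Z., Lin, X., Zhao, Q., and Zhang, Q. PuriDefense:
Randomized local implicit adversarial purification for defending black-box
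query-based attacks. arXiv:2401.10586, 2024.

\bibitem[Ilyas et~al.(2018)]{ilyas}
Ilyas, A., Engstrom, L., Athalye, A., and Lin, J. Black-box adversarial attacks
with limited queries and information. In \emph{ICML}, 2018.

\bibitem[Lei et~al.(2024)]{lei}
Lei, M., Pong, T.~K., Sun, S., and Yue, M.-C. Subdifferentially polynomially
bounded functions and Gaussian smoothing-based zeroth-order optimization.
arXiv:2405.04150, 2024.

\bibitem[Nesterov and Spokoiny(2017)]{ns}
Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex
functions. \emph{Found. Comput. Math.}, 17(2):527--566, 2017.

\bibitem[Qin et~al.(2021)]{qin}
Qin, Z., Fan, Y., Zha, H., and Wu, B. Random noise defense against query-based
black-box attacks. In \emph{NeurIPS}, 2021.

\bibitem[Shibaev et~al.(2020)]{shibaev}
Shibaev, I., Dvurechensky, P., and Gasnikov, A. Zeroth-order methods for noisy
H\"older-gradient functions. arXiv:2006.11857, 2020.

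\bibitem[Stein(1981)]{stein}
Stein, C.~M. Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9(6):1135--1151, 1981.

\bibitem[Wang et~al.(2026)]{wang}
Wang, M., Chakraborty, P., and Shanbhag, U.~V. Complexity guarantees for
zeroth-order methods via exponentially-shifted Gaussian smoothing: Mitigating
dimension-dependence and incorporating decision-dependence. arXiv:2604.15525,
2026.

\bibitem[Yue et~al.(2023)]{yue}
Yue, P., Yang, L., Fang, C., and Lin, Z. Zeroth-order optimization with weak
dimension dependency. In \emph{COLT}, PMLR 195:4429--4472, 2023.

\end{thebibliography}

\appendix

\section{Proofs for the Theoretical Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Each $F_k$, and hence $\bar F$ and $\Phi$, is $L$-Lipschitz. Put $T=Q+1$,
$b=L_0(f)\nu/\mu$ and $A=L_0(f)\sqrt\gamma=2b+L\sqrt d$.

\emph{Step 1: the mean.} The function $\Phi$ is the convolution of $\bar F$,
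which grows at most linearly, with a Gaussian density. Differentiating the
density gives
\begin{equation}\label{eq:grad}
\nabla\Phi(x)=\frac1\mu\,\E\bigl[\bar F(x+\mu w)\,w\bigr]=\E\,G(x).
\end{equation}
The second equality holds because $k_1,k_2$ are independent of $u$ and $\E u=0$.

\emph{Step 2: the remainder.} Integrate \eqref{eq:grad} from $x$ to $x+v$:
\begin{equation}\label{eq:rem}
\begin{aligned}
\Phi(x+v)-\Phi(x)-\ip{\nabla\Phi(x)}{v}
&=\frac1\mu\int_0^1\E\Bigl[\bigl(\bar F(x+sv+\mu w)-\bar F(x+\mu w)\bigr)
\ip wv\Bigr]ds\\
&\le\frac{L\|v\|^2}{2\mu}.
\end{aligned}
\end{equation}
Indeed, the difference is at most $Ls\|v\|$ in absolute value, and
$\E|\ip wv|\le(\E\ip wv^2)^{1/2}=\|v\|$.

\emph{Step 3: the step length.} Since $|F_{k_1}-F_{k_2}|\le L_0(f)\nu$, we have
$\|G(x)\|\le b\|u\|+L\|u\|^2$. Also $\E\|u\|^2=d$ and
$\E\|u\|^4=3d+d(d-1)=d(d+2)$. The triangle inequality in $L^2$ gives
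\begin{equation}\label{eq:mom}
\bigl(\E\|G(x)\|^2\bigr)^{1/2}\le b\sqrt d+L\sqrt{d(d+2)}\le A\sqrt{d+2}.
\end{equation}

\emph{Step 4: the sum.} Take $x=x_t$ and $v=-\eta G_t$ in \eqref{eq:rem}. Take
expectations, using \eqref{eq:grad} and \eqref{eq:mom} conditionally on $x_t$.
Sum over $t=0,\dots,Q$ and divide by $\eta T$. By Assumption~\ref{a:R},
\begin{equation}\label{eq:sum}
\frac1T\sum_{t=0}^Q\E\|\nabla\Phi(x_t)\|^2
\le\frac{LR}{\eta T}+(d+2)\,\frac{\eta LA^2}{2\mu}.
\end{equation}
In our notation $\eta^2=2R\epsilon/(TLd^2A^2)$ and
$B^2=2RL^3d^2A^2/(T\epsilon)$, so $B=2LR/(\eta T)=\eta L^2d^2A^2/\epsilon$. The
right side of \eqref{eq:sum} therefore equals
\[
\frac B2\Bigl(1+\frac{d+2}{d^{3/2}}\cdot\frac{\hat\mu}{\mu}\Bigr).
\]
This is at most $B$, because $1+2/d\le5/3<\sqrt d$ for $d\ge3$. Solving
$B\le\delta$ for $T$ gives \eqref{eq:count}.
\end{proof}

For the projected attack, take $v=x_{t+1}-x_t$ in Step~4 and leave the inner
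product as it is. Projection is nonexpansive and fixes $x_t$, so
$\|v\|\le\eta\|G_t\|$, and the right side of \eqref{eq:sum} is unchanged.

\subsection{Proof of Theorem~\ref{thm:sign}}\label{app:sign}

\begin{proof}
We always have $|H_K-H|\le2\nu L_0(f)$. If $|H|>2\nu L_0(f)$, the signs agree.
Otherwise the claimed bound is at least $1$.
\end{proof}

\section{Dimension Two and a Sharper Rate}\label{app:plane}

Nothing in this appendix or the next is used in the proofs above.

\begin{proposition}
Under Assumptions~\ref{a:f}--\ref{a:R}, for all $d\ge1$ and $\eta,\mu>0$,
inequality \eqref{eq:sum} holds with $d+2$ replaced by
\[
c_d=\sqrt{2/\pi}+\sqrt{1+3/d}\;\E\|w\|\le1+\sqrt{d+3}.
\]
\end{proposition}

For $d=2$ we have $\E\|w\|=\sqrt{\pi/2}$, so $c_2<2.78<2^{3/2}$. Step~4 then
gives Theorem~\ref{thm:main} for $d=2$. For general $d$ and $\mu=\hat\mu$,
choosing $\eta$ to balance the two terms replaces the factor $d^2$ in
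\eqref{eq:count} by $c_d\sqrt d=O(d)$.

\begin{proof}
Lipschitz functions are differentiable almost everywhere, and differentiating
\eqref{eq:grad} gives
$\nabla^2\Phi(y)=\mu^{-1}\E[\nabla\bar F(y+\mu w)w^\top]$. Hence, for every
matrix $M$, in the Frobenius inner product,
\begin{equation}\label{eq:hess}
\ip{\nabla^2\Phi(y)}{M}\le\frac L\mu\,\E_w\|Mw\| .
\end{equation}
Fix $x$ and write $G(x)=hu$, where $h$ is the quotient in \eqref{eq:G}. Let
$p=\nabla_uh$ and $\rho=b+L\|u\|$. Then $|h|\le\rho$, $\|p\|\|u\|\le\rho$ and
$\E\rho^2\le A^2$.

We use Gaussian integration by parts: $\E[u_i\,g(u)]=\E\,\partial_ig(u)$ whenever
$g$ is locally Lipschitz with polynomially bounded gradient. First, it gives
$\E p=\E[hu]=\nabla\Phi(x)$. Next, put $y_s=x-shu$, $N=hpu^\top$ and $M=h^2I+N$.
Since $\nabla\Phi$ and $\nabla^2\Phi$ are bounded, it also gives, for $s\ge0$,
\begin{align*}
\frac d{ds}\E\Phi(y_s)
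&=-\E\ip{u}{h\nabla\Phi(y_s)}
=-\E\ip{p}{\nabla\Phi(y_s)}+s\,\E\ip{\nabla^2\Phi(y_s)}{M}\\
&=-\|\nabla\Phi(x)\|^2+\int_0^s\E\ip{\nabla^2\Phi(y_r)}{N}\,dr
+s\,\E\ip{\nabla^2\Phi(y_s)}{M}.
\end{align*}
Now $\E_w\|Nw\|=\sqrt{2/\pi}\,|h|\|p\|\|u\|\le\sqrt{2/\pi}\,\rho^2$, and
\[
\|M\|_F^2=dh^4+2h^3\ip pu+h^2\|p\|^2\|u\|^2\le(d+3)\rho^4 .
\]
If $\sigma_i$ are the singular values of $M$, then
$\E_w\|Mw\|=\E_w(\sum_i\sigma_i^2w_i^2)^{1/2}$. This is concave and symmetric in
the $\sigma_i^2$, so it does not decrease when each is replaced by their mean.
Thus $\E_w\|Mw\|\le\|M\|_F\,\E\|w\|/\sqrt d$. With \eqref{eq:hess} we obtain
\[
\frac d{ds}\E\Phi(y_s)\le-\|\nabla\Phi(x)\|^2+s\,c_d\,\frac{LA^2}{\mu}.
\]
Integrate over $0\le s\le\eta$ and sum over the iterates as in Step~4.
\end{proof}

\section{Counterexamples to the Other Readings}\label{app:examples}

Let $e$ be a unit vector, $T=Q+1$, and $S$ the left side of \eqref{eq:main}.
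Unless stated otherwise, $K=0$, $\nu=0$, $x_0=0$, $\mu=\hat\mu$ and
$f(y)=\ip ye$.

\bheading{(a) Projection, or No Bound on the Gap.}
Let $m_0$ be the identity. Then $\nabla\Phi\equiv e$, so $S=1$ for any iterates,
while $B\to0$ as $Q\to\infty$. Thus \eqref{eq:main} fails for the projected
attack. It also fails for \eqref{eq:update} if Assumption~\ref{a:R} is dropped.

\bheading{(b) Smoothing before Composition.}
Let $m_0(x)=\omega^{-1}\sin(\omega\ip xe)\,e$, $R=\pi/(2\omega)$ and $Q=0$. A
minimizer lies within distance $R$. Since $f_\mu=f$, the gradient of
$f_\mu\circ m_0$ at $0$ has norm $1$. But $B\to0$ as $\omega\to\infty$.

\bheading{(c) A Lipschitz Constant for $m_0$ Only.}
Let $K=1$, $m_1(x)=\sin(\ip xe)\,e$ and $m_0=\lambda m_1$, with $0<\lambda<1$.
Take $L_0(m_0)=\lambda$, $\nu=\mu=1$, $\epsilon=\lambda\sqrt d$, $R=2/\lambda$
and $Q=0$. Then $\Phi(x)=\frac12(1+\lambda)\exp(-1/2)\sin\ip xe$, so
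Assumption~\ref{a:R} holds and $S\ge\exp(-1)/4$. But $B=O(\sqrt\lambda)$ as
$\lambda\to0$.

\bheading{(d) Arbitrarily Small $\mu$.}
Let $m_0$ be the identity, $f(y)=|\ip ye|$ and $x_0=Re$. All three assumptions
hold, and $\eta$ and $B$ do not depend on $\mu$. Fix $Q$ with $B<1$, and let
$u_t$ be the Gaussian vector drawn at time $t$. As $\mu\to0$, induction on $t$
shows that $\ip{x_t}e$ converges almost surely to $z_t$, where
\[
z_0=R,\qquad z_{t+1}=z_t-\eta\operatorname{sign}(z_t)\ip{u_t}e^2 .
\]
Here we use that almost surely no $z_t$ vanishes. Hence
$\|\nabla\Phi(x_t)\|\to1$ almost surely, and $S\to1>B$.

\bheading{(e) Pixel-wise Constants, and Dimension One.}
Let $m_0(x)=\|x\|(1,\dots,1)$ and $f(y)=d^{-1/2}\sum_iy_i$. The loss and each
pixel of $m_0$ are $1$-Lipschitz, so the pixel-wise reading sets $L=1$, although
$F_0(x)=\sqrt d\,\|x\|$. Take $R=\mu=1$ and $\epsilon=\sqrt d$, so that
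$T\eta^2=2d^{-5/2}$ and $\eta TB=2$. The function $\Phi$ is convex and even, with
$\nabla^2\Phi(0)=d^{-1/2}\,\E\|w\|\,I$. It is therefore coercive with unique
minimizer $x_0=0$, and Assumption~\ref{a:R} holds. Let $T\to\infty$, with
constants allowed to depend on $d$.

We first show that the iterates stay near $0$. Put $r_t=\E\Phi(x_t)-\Phi(0)$.
Convexity gives $\ip{\nabla\Phi(x)}x\ge\Phi(x)-\Phi(0)\ge0$. Hence
$\E\|x_{t+1}\|^2\le\E\|x_t\|^2+O(\eta^2)$, and $\E\|x_t\|^2=O(1)$ for $t\le T$.
By Cauchy--Schwarz, $\E\|\nabla\Phi(x_t)\|^2\ge c\,r_t^2$ for some $c>0$. The
third derivatives of $\Phi$ and the third moment of $\|G(x)\|$ are bounded, so
Taylor's formula gives
\begin{equation}\label{eq:taylor}
r_{t+1}-r_t=-\eta\,\E\|\nabla\Phi(x_t)\|^2+\tfrac12\eta^2\,\E q(x_t)+O(\eta^3),
\end{equation}
where $q(x)=\E\ip{G(x)}{\nabla^2\Phi(x)G(x)}$ is bounded and continuous. Thus
$r_{t+1}\le r_t-c\eta r_t^2+O(\eta^2)$. Since $r_0=0$, it follows that
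$\max_{t\le T}r_t=O(\sqrt\eta)$. Therefore $x_t\to0$ in probability, uniformly in
$t\le T$.

At the origin $G(0)=\sqrt d\,\|u\|u$, so $q(0)=d^{3/2}(d+2)\,\E\|w\|$. Summing
\eqref{eq:taylor} gives $\eta TS\to d^{-5/2}q(0)$. Finally,
$\E\|w\|\ge d^{-1/2}\sum_i\E|w_i|=\sqrt{2d/\pi}$, and so
\[
\frac SB\longrightarrow\frac{(d+2)\,\E\|w\|}{2d}
\ge\frac{d+2}{\sqrt{2\pi d}}\ge\frac2{\sqrt\pi}>1 .
\]
The pixel-wise reading thus fails in every dimension. For $d=1$ it coincides with
the Euclidean reading, so \eqref{eq:main} fails there under
Assumptions~\ref{a:f}--\ref{a:R}. For a fixed large $T$, dominated convergence
shows that the failure persists when $\|x\|$ is replaced by the smooth function
$(\|x\|^2+\tau^2)^{1/2}$ with $\tau$ small.

\end{document}
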